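# CONVERGENCE FROM EXPLORATION: RANDOM-SCAN GIBBS SAMPLERS ON LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

We bound the mixing time of a random-scan Gibbs sampler, for any log-concave target on $\mathbb R^n$, through its action on linear functions. Let $1-1/\tau$ be the largest stationary lag-one autocorrelation of a linear function. Suppose that the updates are one-dimensional, along directions drawn from any fixed distribution. Then $n\tau$ steps, up to a power of $\log(n\tau M/\varepsilon)$, bring any initial density that is at most $M$ times the target to within total variation $\varepsilon$ of it. No smoothness or strong log-concavity is assumed. Order $\tau$ steps are always necessary, and an example shows that the factor $n$ cannot be reduced. For blocks of any size the factor is at most $n^2$. We deduce that the time at which the convex hull of the sample path covers half of the target gives an upper confidence bound for the mixing time. When $M$ is known, this leads to a provably valid stopping rule whose overhead is polynomial in $n$, $1/\varepsilon$ and $\log(\tau M)$.

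*AMS subject classifications.* Primary 60J22, 65C05; secondary 52A23, 62F15.

*Key words and phrases.* Convergence diagnostic, convex hull, Gibbs sampler, log-concavity, mixing time, weak Poincaré inequality.

## 1. Introduction

Every user of Markov chain Monte Carlo must decide when a run has gone on long enough. The decision usually rests on traces and autocorrelations of the parameters; see Cowles and Carlin (1996). The rate of convergence, however, is governed by the slowest of *all* functions of the state [Liu, Wong and Kong (1995)]. Moreover, Asmussen, Glynn and Thorisson (1992) prove that no rule detects stationarity for every chain. A guarantee must therefore exploit the structure of the problem.

Brooks (1998) proposed to exploit log-concavity.

DEFINITION 1. A probability density $\pi$ on $\mathbb R^n$ is *log-concave* if $-\log\pi$ is convex, the value $+\infty$ being allowed.

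For such targets, Brooks bounds the probability outside the convex hull of the sample path, and stops the sampler when the bound is small. He offers this coverage as a necessary condition for convergence, which leaves two questions. Is it also sufficient? And can it be replaced by a criterion that avoids the exponential number of points which, by Elekes (1986), a convex hull may need? We answer both positively for random-scan Gibbs samplers, provided that the run is extended by a polynomial factor and that a bound on the ratio of the initial density to the target is known.

Coverage shows that linear functions have moved, so the underlying question is how much slower than these an arbitrary function can be. For normal targets, linear functions are the slowest [Amit (1996); see also Roberts and Sahu (1997)]. For the Langevin diffusion with a log-concave target, the conjecture of Kannan, Lovász and Simonovits (1995) says that they are the slowest up to a universal constant. Klartag (2023) proved this up to a factor $\log n$, which is all that we use. A proof of the full conjecture is presented by Bizeul, Klartag and Lehec (2026). We show that the corresponding statement for the Gibbs sampler is false and, for one-dimensional updates, we find the size of the failure. It is a factor of $n$, up to logarithms.

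Earlier bounds for the Gibbs sampler are of a different kind. Ascolani, Lavenant and Zanella (2024) obtain sharp rates in terms of a condition number, for smooth and strongly log-concave targets. For the uniform law on a convex body, Narayanan and Srivastava (2022) and Laddha and Vempala (2023) give polynomial bounds. The closest result is that of Kook and Vempala (2026). For a body containing a unit ball, they show that the coordinate sampler has spectral gap at least $c/(n^3C_P)$, where $C_P$ is the Poincaré constant. Our results recover the order $n^3$, up to logarithms and from a warm start, for every isotropic log-concave density. They give the optimal order $n^2$ for densities that are even in each coordinate, and they allow arbitrary directions and blocks. Unlike Kook and Vempala, we do not obtain a spectral gap, and Section 5 shows that none is possible in terms of $n$ and $\tau$.

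Section 2 treats one-dimensional updates and Section 3 treats general blocks. Section 4 turns the bounds into a stopping rule, and Section 5 examines their sharpness. The longer proofs are collected in the Appendix. Throughout, $n\ge2$, log-concave densities are taken to be upper semicontinuous, and $c$, $C$, $C_i$ denote positive absolute constants.

## 2. The bound for one-dimensional updates

DEFINITION 2. Let $\nu$ be a distribution on the nonzero linear subspaces of $\mathbb R^n$ of dimension at most $k$. From a point $x$, the *Gibbs sampler* draws $S$ from $\nu$ and then draws its next state from the conditional law of $\pi$ on $x+S$.

The case $k=1$ includes the coordinate sampler with any selection probabilities, and hit-and-run with any law for its direction. Larger $k$ covers blocked samplers, whose blocks may overlap.

Let $P_S$ be conditional expectation along $S$, so that the transition operator is $P=\int P_S\,d\nu$. Norms and inner products of functions are those of $L^2(\pi)$ unless stated otherwise. Put

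$$\mathcal E(g)=\langle g,(I-P)g\rangle=\int\|g-P_Sg\|^2\,d\nu(S).$$

Let $X\sim\pi$ have covariance matrix $\Sigma$, and define

$$A_S=\mathbb E\operatorname{Cov}(X\mid X+S),\qquad A=\int A_S\,d\nu,\qquad \tau=\sup_{a\ne0}\frac{a'\Sigma a}{a'Aa}.$$

The matrix $2A$ is the covariance of one stationary step, and $1-1/\tau$ is the largest lag-one autocorrelation of a linear function. We have $\tau\ge1$. We assume that $\tau<\infty$, since otherwise some linear function never moves.

For the coordinate sampler with equal selection probabilities, $\tau/n$ is the largest eigenvalue of the matrix $(\Sigma_{ij}/s_is_j)$, where $s_i^2$ is the mean variance of the $i$th full conditional.

For $M\ge1$ and $0<\varepsilon\le1/2$, let $t(M,\varepsilon)$ be the least $t$ such that $\|\mu P^t-\pi\|_{TV}\le\varepsilon$ for every probability density $\mu\le M\pi$.

THEOREM 1. *If $\pi$ is log-concave and $k=1$, then*

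$$t(4,1/4)\ge\frac{\tau}{512}\qquad\text{and}\qquad t(M,\varepsilon)\le C\,n\tau\log^9\frac{n\tau M}{\varepsilon}.$$

Since $M$ enters only through its logarithm, the bound on $t(M,\varepsilon)/\tau$ remains polynomial in $n$ and $\log\tau$ when $M$ is exponential in $n$. The upper bound is a case of Theorem 2 below. The lower bound holds for every $k$, and follows by applying the next lemma to linear functions.

LEMMA 1. *If $g(X)$ has a log-concave density on $\mathbb R$, then $t(4,1/4)\ge\operatorname{Var}(g)/(512\,\mathcal E(g))$.*

PROOF. Take $\operatorname{Var}(g)=1$. The density of $g(X)$ is then at most 1 [Lovász and Vempala (2007), Lemma 5.5], so its median exceeds its lower quartile by at least $1/4$. In stationarity,

$$\mathbb E[g(X_t)-g(X_0)]^2=2\langle g,(I-P^t)g\rangle\le2t\,\mathcal E(g).$$

Start from $\pi$ conditioned on $g$ being below its lower quartile. By Chebyshev's inequality, $g(X_t)$ exceeds the median with probability at most $128\,t\,\mathcal E(g)$. At $t=t(4,1/4)$ this probability must be at least $1/4$. □

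## 3. The bound for general blocks

Let $\tau_G$ be the value of $\tau$ for the same $\nu$ when $\pi$ is replaced by the normal density with covariance $\Sigma$.

Applying an invertible affine map to both the target and the subspaces changes none of $\tau$, $\tau_G$ and $t(M,\varepsilon)$. In proofs we may therefore take $\pi$ to be *isotropic*, with mean 0 and $\Sigma=I$. Then $A_S\preceq\Pi_S$, where $\Pi_S$ is the orthogonal projection onto $S$, with equality for the normal density. Hence $\tau_G\le\tau$.

THEOREM 2. *Let $\pi$ be log-concave and put $\Gamma=n\min(k^3\tau,\;n\tau_G)$. For every bounded $g$ and $0<\delta\le1/2$,*

$$\operatorname{Var}(g)\le C\,\Gamma\log^8(\Gamma/\delta)\,\mathcal E(g)+\delta\|g\|_\infty^2. \tag{1}$$

*Consequently, $t(M,\varepsilon)\le C\,\Gamma\log^9(\Gamma M/\varepsilon)$.*

Thus, up to the logarithms, a Gibbs sampler is never more than $n^2$ times slower on a log-concave target than on its normal approximation.

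We derive Theorem 2 from a geometric statement. Let $\mathbb B$ be the closed unit ball. For a compact convex set $D$ containing 0, define

$$m_\pi(D)=\int\inf_{z\in D}\pi(x+z)\,dx.$$

For the uniform law on a convex body, this is the probability that $X+D$ lies inside the body.

THEOREM 3. *Let $\pi$ be isotropic and log-concave. For each $S$, let $B_S$ be a positive semidefinite matrix, measurable in $S$, with range in $S$ and operator norm $b_S\in(0,1]$. Suppose that, for some $\lambda>0$,*

$$m_\pi(B_S\mathbb B)\ge\tfrac12\quad\text{for all }S,\qquad G=\int\frac{B_S^2}{b_S}\,d\nu\succeq\lambda I.$$

*Then, for every bounded $g$ and $0<\delta\le1/2$,*

$$\operatorname{Var}(g)\le C\,\frac n\lambda\,\log^8\Big(\frac{n}{\lambda\delta}\Big)\,\mathcal E(g)+\delta\|g\|_\infty^2.$$

Both theorems are proved in the Appendix, along the following lines. We write the part of $g$ that varies on a length scale $\sigma$ as the divergence of a vector field, and share this field among the subspaces $S$. Each share is a flow that the sampler can carry, at a cost involving the square of the gradient of $\log\pi$.

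That cost is infinite at the edge of the support. We therefore contract the target by a fraction of about $\sigma/n$, which leaves room for a nearby density whose logarithm has slope about $n/\sigma$. Using this slope twice would cost a factor $n^2$. We use it only once, and control the other power of the gradient by a trace inequality (Lemma A.2). This inequality shows that a function with a square-integrable gradient cannot concentrate where the sampler has little room to move.

The duality between variance bounds and divergence equations is classical; see Bogovskii (1979). The trace inequality adapts the transport argument of Otto and Villani (2000) and Cordero-Erausquin (2002). The passage from (1) to a mixing time is the standard one for weak Poincaré inequalities, as in Andrieu, Lee, Power and Wang (2022).

## 4. From exploration to a stopping rule

### 4.1. Coverage by the convex hull

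Let $H_t$ be the convex hull of $X_0,\dots,X_t$. We allow it to be enlarged by a fixed factor $\rho\ge1$. The criterion of Brooks (1998), with any tolerance of at most $1/2$, is an instance of the case $\rho=1$.

THEOREM 4. *Let $\pi$ be log-concave and let $X_0$ have density at most $M\pi$. Let $T$ be an almost surely finite stopping time such that some translate of $\rho H_T$ has $\pi$-probability at least $1/2$. Then*

$$\mathbb P(T\le t)\le C_1\rho^2\log^3(eM)\,\frac t\tau\qquad\text{for all }t>0. \tag{2}$$

*Moreover, for $0<\varepsilon\le1/2$, put*

$$\hat\tau=\frac{2C_1\rho^2\log^3(eM)}{\varepsilon}\,T,\qquad N=\Big\lceil C_2\,n\min(k^3,n)\,\hat\tau\log^9\frac{n\hat\tau M}{\varepsilon}\Big\rceil. \tag{3}$$

*Then the law of $X_{T+N}$ is within total variation $\varepsilon$ of $\pi$.*

The quantities in (3) depend on the target only through $M$ and the observed time $T$.

The same argument applies to hitting times. For finite reversible chains, Oliveira (2012) and Peres and Sousi (2015) show that mixing times are comparable with hitting times of large sets. In our setting it is enough, at the price of a dimensional factor, to consider half-spaces.

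COROLLARY 1. *Let $t_H$ be the supremum, over half-spaces of probability at least $1/2$, of their expected hitting times from stationarity. If $\pi$ is log-concave, then $\tau\le Ct_H$. Hence, for $k=1$,*

$$t(M,\varepsilon)\le C\,n\,t_H\log^9(n\,t_HM/\varepsilon).$$

Both results are proved in the Appendix.

### 4.2. A rule with polynomial overhead

Brooks found that a single simplex covers too little of the target to give a useful bound on the tails. By Theorem 4 it is enough that a known enlargement of the simplex should cover the target. This can be checked by his device of maximizing the density over each face. Let $f$ be an unnormalized version of $\pi$.

**Algorithm 1.** *Stopping the sampler, given $M$ and $\varepsilon$.*

STEP 1. Advance the chain by one step. Repeat until the output affinely spans $\mathbb R^n$.

STEP 2. Choose $n+1$ output points forming a nondegenerate simplex $\Delta$ whose volume cannot be doubled by exchanging one vertex for another output point. Let $x_*$ be the output point with the largest value of $f$.

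STEP 3. Dilate $\Delta$ about its centroid by $\rho=C_3n^2$ to obtain $\Delta'$. Maximize $f$ over each of the $n+1$ faces of $\Delta'$. If any maximum exceeds $e^{-4n}f(x_*)$, go back to Step 1.

STEP 4. Let $T$ be the current time. Take $N$ further steps, with $N$ given by (3), and report the final state.

Step 3 consists of $n+1$ convex programs and needs no normalizing constant.

THEOREM 5. *Let $\pi$ be log-concave and let $X_0$ have density at most $M\pi$. Algorithm 1 terminates almost surely, and the law of its output is within total variation $\varepsilon$ of $\pi$. With probability at least $1-\varepsilon$, it uses at most*

$$\tau\,\big[n\varepsilon^{-1}\log(e\tau M)\big]^{C}$$

*steps of the sampler.*

The proof is given in the Appendix. Since $\tau\le512\,t(4,1/4)$, the length of the run is within the stated polynomial factor of the sampler's own mixing time.

## 5. An examination of the bounds

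Consider the coordinate sampler with equal selection probabilities, and a log-concave density that is even in each coordinate. Every full conditional has mean zero, so every linear function is an eigenfunction of $P$ with eigenvalue $1-1/n$. Thus $\tau=n$. At every lag, linear functions have the same autocorrelations as they would if the coordinates were independent. Theorem 1 gives a mixing time of at most order $n^2$, up to logarithms, and this order is attained.

THEOREM 6. *For this sampler and $\pi(x)\propto\exp(-\max_i|x_i|)$,*

$$\tau=n,\qquad t_H\le2n(1+\log n),\qquad t(4,1/4)\ge n^2/1024.$$

*Hence the power of $n$ cannot be reduced in Theorem 1 or in Corollary 1.*

PROOF. Let $g(x)=\max_i|x_i|$. Then $g(X)$ has the gamma law with shape $n$, which is log-concave and has variance $n$. Given $g(X)$ and the index attaining it, the other absolute coordinates are independent and uniform on $[0,g(X)]$. The gap between the two largest therefore has second moment

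$$\mathbb E g(X)^2\cdot\frac{2}{n(n+1)}=2.$$

Comparing $g$ with $\max_{j\ne i}|x_j|$, which does not depend on $x_i$, gives $\mathcal E(g)\le2/n$. Lemma 1 now yields the last assertion.

Once every coordinate has been updated, the state has a centrally symmetric law, whatever the starting point. It then lies in any given half-space of $\pi$-probability at least $1/2$ with probability at least $1/2$. Such a round takes at most $n(1+\log n)$ steps on average, which gives the bound on $t_H$. □

The remainder in (1) cannot be dropped, even in the plane. Put $u=x_1+x_2$ and $v=x_1-x_2$, and run the same sampler on

$$\pi_R(x)\propto e^{-u}\,\mathbf 1\{u\ge0,\ |v|\le1-u/R\}.$$

As $R\to\infty$, the matrices $\Sigma$ and $A$ have positive definite limits, so $\tau$ stays bounded. Now take $g=(u-R+1)_+$. A step that changes $g$ has length $O(1/R)$ and starts in $\{u\ge R-2\}$. Both the probability of this set and $\operatorname{Var}(g)$ are of order $e^{-R}/R$. Hence $\mathcal E(g)/\operatorname{Var}(g)=O(R^{-2})$, and the spectral gap tends to zero.

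## 6. Discussion

For random-scan Gibbs samplers on log-concave targets, the practice of monitoring linear functions has a rigorous basis and a definite limit. With one-dimensional updates, the slowest linear function can understate the mixing time by a factor of the dimension and, apart from logarithms, by no more. In Theorem 6 the slow quantity is the log-density, which is a reason to monitor its trace as well.

Several questions remain. We do not know whether large blocks need the factor $n^2$. Nor do we know whether any dimensional factor is needed when the undilated hull covers most of the target, since that is a stronger requirement than crossing each half-space. We have not optimized the powers of the logarithms or evaluated the constants, so Algorithm 1 is a guarantee in principle and is not calibrated for practice. It also requires the bound $M$.

Finally, the results concern exact conditional updates, and the logarithmic dependence on $M$ fails for Metropolis updates of fixed size. On a square whose diagonals lie along the axes, a coordinatewise Metropolis chain started uniformly within distance $r$ of a corner waits for a time of order $1/r$, that is, of order $\sqrt M$.

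## APPENDIX

### Proofs of theorems

We use the following published facts.

(F1) Every log-concave probability density $\mu$ on $\mathbb R^n$ satisfies $\operatorname{Var}_\mu(u)\le\Theta\int|\nabla u|^2d\mu$ with $\Theta=C\|\operatorname{Cov}\mu\|_{\rm op}\log n$ [Klartag (2023)].

(F2) If $\pi$ is isotropic and log-concave, then $\pi(z)\ge e^{-C_0n}\sup\pi$ for $|z|\le1/9$, and $\mathbb P(|X|>r\sqrt n)\le e^{1-r}$ [Lovász and Vempala (2007), Theorem 5.14 and Lemma 5.17].

(F3) Let $p_0,p_1$ be probability densities with finite entropies and second moments, and let $p_0$ have finite Fisher information. If $\Psi$ is the optimal map from $p_0$ to $p_1$ for the quadratic cost, then

$$\int p_1\log p_1\ge\int p_0\log p_0+\int\nabla p_0\cdot(\Psi(x)-x)\,dx$$

[Ambrosio, Gigli and Savaré (2008), Sections 10.1 and 10.4].

For log-concave $\mu$, let $\mathcal L\ge0$ be the operator on $L^2(\mu)$ associated with the Dirichlet form $\int|\nabla u|^2d\mu$ on $H^1(\mu)$. The resolvent $R_\sigma=(I+\sigma^2\mathcal L)^{-1}$ is a Markov operator, and we put

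$$K_\mu(g,\sigma)=\inf_{u\in H^1(\mu)}\int\big[(g-u)^2+\sigma^2|\nabla u|^2\big]d\mu=\int g\,(I-R_\sigma)g\,d\mu.$$

(F4) If $\mu=e^{-U}$ with $U$ smooth and convex on $\mathbb R^n$, then $\int|\nabla^2\phi|_{HS}^2\,d\mu\le\int(\mathcal L\phi)^2d\mu$ on the domain of $\mathcal L$, and $|\nabla e^{-t\mathcal L}g|\le\|g\|_\infty/\sqrt{2t}$ [Bakry, Gentil and Ledoux (2014), Section 3.2 and Theorem 4.7.2]. Along the flow $e^{-t\mathcal L}$, a probability law moves in the Wasserstein distance $W_2$ at speed at most $(-J'(t))^{1/2}$, where $J(t)$ is its entropy relative to $\mu$ [Otto and Villani (2000)].

For isotropic $\pi$, log-concavity and (F2) give

$$\pi(x)\le e^{C_0n\eta}\,\pi\big((1-\eta)x+\eta z\big),\qquad 0\le\eta<1,\quad|z|\le1/9. \tag{4}$$

Let $\pi_\eta$ be the density of $(1-\eta)X$. Taking $z=0$ in (4) gives the first of the following bounds. Minimizing over $z$ and integrating gives the second:

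$$\pi_\eta\le(1+Cn\eta)\,\pi\quad(\eta\le1/n),\qquad m_\pi(r\mathbb B)\ge1-Cnr. \tag{5}$$

The first lemma relates the size of a step to the room available at a typical point.

LEMMA A.1. *Let $\pi$ be log-concave in any dimension, and let $\dim S=j\le k$. Let $X'$ be the update of $X\sim\pi$ along $S$, and put $W=X'-X$. Then*

(i) $m_\pi\big(c\,k^{-3}A_S^{1/2}\mathbb B\big)\ge1/2$;

(ii) $\|a\cdot W\|_p\le Cp\,\|a\cdot W\|_2$ *for every vector $a$ and every $p\ge2$.*

PROOF. Let $\zeta$ be uniform on $(0,1)$ and independent of $(X,X')$. Consider the random bounded convex set

$$\mathcal C=\{v\in S:\pi(X+v)\ge\zeta\,\pi(X)\}.$$

It contains 0, and $\mathbb P(D\subset\mathcal C)=m_\pi(D)$ for $D\subset S$. The function

$$\omega(v)=\mathbb P(v\in\mathcal C)=\int\min\{\pi(x),\pi(x+v)\}\,dx$$

is even and continuous, vanishes at infinity and is log-concave by Prékopa's theorem. Let $|\cdot|_S$ be the norm on $S$ with unit ball $\{\omega\ge1/e\}$. Since $\omega(0)=1$,

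$$\omega(v)\ge1-|v|_S\quad\text{for all }v,\qquad\omega(v)\le e^{-|v|_S}\quad\text{for }|v|_S\ge1. \tag{6}$$

Normalize volume on $S$ so that this unit ball has volume 1.

Let $Y=\sup_{v\in\mathcal C}|v|_S$, attained at $v_*$ in the closure of $\mathcal C$. The set $\frac34v_*+\frac14\mathcal C$ lies in that closure, and its points have norm at least $Y/2$. So, on the event $Y>r$,

$$\operatorname{vol}\mathcal C\le4^j\operatorname{vol}\big(\mathcal C\cap\{|v|_S\ge r/2\}\big).$$

For $r\ge2$, (6) shows that the last volume has mean at most $e^{-r/4}2^jj!$. Also by (6), the part of the ball of radius $s$ outside $\mathcal C$ has mean volume at most $s^{j+1}$, so that $\mathbb P(\operatorname{vol}\mathcal C<s^j/2)\le2s$. Markov's inequality, with $s=e^{-r/(8j)}$, now gives

$$\mathbb P(Y>r)\le2e^{-r/(8j)}+2(8j)^je^{-r/8}.$$

The pair $(X,X')$ is exchangeable, and $W\in\mathcal C$ whenever $\pi(X')\ge\pi(X)$. Hence $\mathbb P(|W|_S>r)\le2\,\mathbb P(Y>r)$, and

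$$\big(\mathbb E|W|_S^p\big)^{1/p}\le Cj\,(p+\log j). \tag{7}$$

To prove (i), note that $2a'A_Sa=\mathbb E(a\cdot W)^2$. Comparing support functions and using (7), we find that $|A_S^{1/2}e|_S\le Cj\log(2j)$ for every unit vector $e$. Take an orthonormal basis $(e_i)$ of $S$, and put $v_i=c\,k^{-3}\sqrt j\,A_S^{1/2}e_i$. For small $c$ we have $|v_i|_S\le1/(4j)$. By (6), all $2j$ points $\pm v_i$ lie in $\mathcal C$ with probability at least $1/2$. Their convex hull contains the ellipsoid in (i).

To prove (ii), we may assume that $\Pi_Sa\ne0$. Passing to the log-concave law of $(\Pi_{S^\perp}X,\ a\cdot\Pi_SX)$ reduces the claim to $j=1$. Identify $S$ with $\mathbb R$, and let $r>0$ satisfy $\omega(r)=1/e$. For a density $q$ on $\mathbb R$ with variance $s^2$, Chebyshev's inequality gives $\int\min\{q(x),q(x+r)\}\,dx\le4s^2/r^2$. Averaging over the conditional densities yields $1/e\le2\,\mathbb EW^2/r^2$. On the other hand, (7) gives $\|W\|_p\le Cpr$. □

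Next comes the trace inequality.

LEMMA A.2. *Let $\mu=e^{-U}$ be a probability density with $U$ smooth, convex and Lipschitz, and with Poincaré constant at most $\Theta$. Let $\alpha=m_\mu(D)$. If $u\in H^1(\mu)$ is bounded and $\int u^2d\mu=1$, then*

$$\int u^2\max_{z\in D}(z\cdot\nabla U)\,d\mu\le\log\frac1\alpha+C\sqrt\Theta\,\log\Big(\frac{e\|u\|_\infty}{\alpha}\Big)\,\|\nabla u\|_{L^2(\mu)}.$$

PROOF. Put $U_D(x)=\max_{z\in D}U(x+z)$. Apply (F3) with $p_0=u^2\mu$ and $p_1=e^{-U_D}/\alpha$. Since $\int u^2\log u^2\,d\mu\ge0$, rearranging and using the Cauchy–Schwarz inequality gives

$$\int\big[U_D(\Psi(x))-U(x)-\nabla U(x)\cdot(\Psi(x)-x)\big]p_0(x)\,dx\le\log\frac1\alpha+2\|\nabla u\|_{L^2(\mu)}W_2(p_0,p_1).$$

By convexity, $U(\Psi(x)+z)\ge U(x)+\nabla U(x)\cdot(\Psi(x)+z-x)$ for each $z\in D$. The bracket is therefore at least $\max_{z\in D}z\cdot\nabla U(x)$.

We have $p_0\le\|u\|_\infty^2\mu$ and $p_1\le\mu/\alpha$. It remains to show that $W_2(p,\mu)\le C\sqrt\Theta\log b$ whenever $p\le b\mu$ and $b\ge e$. Along the flow started at $p$, the Poincaré inequality and the bound of entropy by chi-squared divergence give

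$$J(t)\le\min(\log b,\ be^{-2t/\Theta}).$$

By (F4), the distance travelled during $[t,t+s]$ is at most $\sqrt{sJ(t)}$. The interval $[0,\Theta\log b]$ thus contributes at most $\sqrt\Theta\log b$. The subsequent intervals of length $\Theta$ contribute at most $\sqrt\Theta\sum_{i\ge0}e^{-i}$. □

The next lemma constructs a density with Lipschitz logarithm that dominates a contraction of $\pi$ and is almost dominated by $\pi$.

LEMMA A.3. *Let $\pi$ be isotropic and log-concave, $0<\eta\le1/n$ and $\ell\ge C$. There is a probability density $\mu=e^{-U}$, with $U$ smooth and convex, such that*

$$|\nabla U|\le\ell/\eta,\qquad\operatorname{Cov}\mu\preceq CI,\qquad c\,\pi_\eta\le\mu\le C\pi+r,$$

*where $r\ge0$ and $\int r\le Ce^{-c\ell}$.*

PROOF. Put $\mu_0(y)=\sup_x\pi_\eta(x)e^{-\ell|x-y|/\eta}$. Then $\mu_0\ge\pi_\eta$, and $-\log\mu_0$ is convex and $(\ell/\eta)$-Lipschitz.

Suppose that $i\eta/9\le|x-y|<(i+1)\eta/9$ for an integer $i\ge0$. Write $x=(1-\eta)x'$ and $y=x+(i+1)\eta z$, with $|z|\le1/9$. Then $y/(1+i\eta)$ is a convex combination of $x'$ and $z$ that gives weight at most $(i+1)\eta$ to $z$. Using (4) and $(1-\eta)^{-n}\le4$, we obtain

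$$\mu_0(y)\le4\sum_{i\ge0}e^{C_0(i+1)-\ell i/9}\,\pi\Big(\frac y{1+i\eta}\Big).$$

The function $\pi(y/(1+i\eta))$ has integral at most $e^i$, and second moment matrix at most $e^{2i}I$. For large $\ell$, the terms with $i\ge1$ therefore have total mass at most $Ce^{-c\ell}$, and the second moment matrix of $\mu_0$ is at most $CI$.

Finally, mollify $-\log\mu_0$ with a kernel supported in $(\eta/\ell)\mathbb B$. This changes it by at most 1 and preserves convexity and the Lipschitz constant. Normalizing gives $\mu$. □

In the next three lemmas we assume the hypotheses of Theorem 3, and $g$ is a Borel function on $\mathbb R^n$ with $|g|\le1$. Note that $\lambda I\preceq G\preceq\int\Pi_S\,d\nu\preceq I$. Put

$$\xi=\frac{\delta\lambda}{n},\qquad\Lambda=\log\frac1\xi,\qquad\sigma_0=\xi^4,$$

and let $\sigma_1^2=C\log n\le C\Lambda$ be at least 1 and at least the Poincaré constant of $\pi$. To a scale $\sigma\in[\sigma_0,\sigma_1]$ we associate

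$$\eta=\frac{\theta\sigma}{n\Lambda^3},$$

where $\theta$ is a small absolute constant, fixed in the proof of Theorem 3. In particular, $n\eta\le C\theta\Lambda^{-5/2}$ is small. For any function $u$, write $u_\eta(x)=u((1-\eta)x)$. Constants $C_\theta$ depend only on $\theta$.

LEMMA A.4. $K_\pi(g_\eta,\sigma)\le C_\theta\big(n\lambda^{-1}\Lambda^6\,\mathcal E(g)+\xi^2\big)$.

PROOF. Take $\mu$ from Lemma A.3, with $\ell=C\Lambda$ large enough that $\int r\le C\xi^4$. Then $|\nabla U|\le L$, where $L=C_\theta n\Lambda^4/\sigma$. By (F1), the Poincaré constant of $\mu$ is at most $C\Lambda$.

Since $\mu\ge c\pi_\eta$, we have $m_\mu(\frac12B_S\mathbb B)\ge c$. For the same reason, substituting $u_\eta$ in the definition of $K_\pi$ gives

$$K_\pi(g_\eta,\sigma)\le CQ,\qquad\text{where }Q=K_\mu(g,\sigma).$$

Choose versions of $P_Sg$ that are constant along $S$ and bounded by 1 on all of $\mathbb R^n$. The upper bound on $\mu$ gives

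$$\mathcal E_*:=\iint(g-P_Sg)^2\,d\mu\,d\nu\le\min\{4,\ C\mathcal E(g)+C\xi^4\}. \tag{8}$$

For the rest of this proof, norms, inner products and $\mathcal L$ refer to $\mu$. Let

$$\phi=\sigma^2R_\sigma g=\int_0^\infty e^{-t/\sigma^2}e^{-t\mathcal L}g\,dt.$$

The spectral theorem gives $Q=\langle g,\mathcal L\phi\rangle=\|\mathcal L\phi\|^2+\sigma^{-2}\|\nabla\phi\|^2$. By (F4), $\|\nabla^2\phi\|^2\le Q$ and $|\nabla\phi|\le2\sigma$. Define the vector fields

$$w_S=b_S^{-1/2}B_SG^{-1}\nabla\phi,\qquad Z_S=b_S^{-1/2}B_Sw_S.$$

Then $Z_S$ takes values in $S$, $\int Z_S\,d\nu=\nabla\phi$ and $|Z_S|\le|w_S|\le2\sigma/\lambda$. The definition of $G$ also gives

$$\int\|w_S\|^2d\nu\le\frac{\sigma^2Q}{\lambda},\qquad\int\|\nabla w_S\|^2d\nu\le\frac Q\lambda. \tag{9}$$

Write $\nabla^*Z=-\operatorname{div}Z+Z\cdot\nabla U$, so that $\mathcal L\phi=\int\nabla^*Z_S\,d\nu$. Integration by parts on each translate of $S$ shows that $\nabla^*Z_S$ is orthogonal to every bounded function that is constant along $S$. Hence

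$$Q^2=\Big(\int\langle g-P_Sg,\nabla^*Z_S\rangle\,d\nu\Big)^2\le\mathcal E_*\int\|\nabla^*Z_S\|^2d\nu. \tag{10}$$

Since $|B_S|_{HS}^2\le nb_S^2$ and $|B_S\nabla U|\le b_SL$, we have the pointwise bounds

$$(\operatorname{div}Z_S)^2\le n\,|\nabla w_S|_{HS}^2,\qquad(Z_S\cdot\nabla U)^2\le L\,|B_S\nabla U|\,|w_S|^2.$$

If $\|w_S\|\le\xi^2/L$, then $\|Z_S\cdot\nabla U\|^2\le\xi^4$. Otherwise, apply Lemma A.2 with $u=|w_S|/\|w_S\|$ and $D=\frac12B_S\mathbb B$. Here $\|u\|_\infty\le2\sigma L/(\lambda\xi^2)\le C_\theta\xi^{-4}$. In both cases,

$$\|Z_S\cdot\nabla U\|^2\le C_\theta L\big(\|w_S\|^2+\Lambda^{3/2}\|w_S\|\,\|\nabla w_S\|\big)+\xi^4.$$

Integrate over $S$, using (9), the Cauchy–Schwarz inequality and $\sigma\le C\sqrt\Lambda$. This gives

$$\int\|\nabla^*Z_S\|^2d\nu\le C_\theta\big(n+L\sigma\Lambda^{3/2}\big)\frac Q\lambda+2\xi^4\le C_\theta\frac{n\Lambda^6}{\lambda}\,Q+2\xi^4.$$

By (10), $Q\le C_\theta n\lambda^{-1}\Lambda^6\mathcal E_*+3\xi^2$. The lemma follows from (8), because $n\lambda^{-1}\Lambda^6\xi^4\le C\xi^2$. □

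We now show that the contraction has little effect at scale $\sigma$. From here on, $\mathcal L$ and $R_\sigma$ refer to $\pi$.

LEMMA A.5. *Let $h=(I-R_\sigma)R_\sigma g$. Then, with $C$ independent of $\theta$,*

$$|\langle g-g_\eta,h\rangle|\le C\sqrt\theta\,\Lambda^{-1}\|g\|^2+C\xi\|g\|.$$

PROOF. We have $|h|\le2$, $\|h\|\le\|g\|$ and $\sigma\|\nabla h\|\le\|g\|$. By (F2), the ball of radius $R=C\sqrt n\Lambda$ has probability at least $1-\xi^4$. For $x$ in this ball, integrate $\nabla h$ along the segment from $x$ to $(1-\eta)x$, and apply (5) to each intermediate contraction. This gives

$$d:=\|h-h_\eta\|\le C\eta R\,\|\nabla h\|+4\xi^2\le C\theta\Lambda^{-2}\|g\|+4\xi^2.$$

Let $q=\pi_\eta/\pi$. By (5), $q\le1+Cn\eta\le2$, so that $(1-q)^2\le1-q+Cn\eta$. Since $\int h^2q\,d\pi=\|h_\eta\|^2$, it follows that

$$\|h(1-q)\|^2\le\|h\|^2-\|h_\eta\|^2+Cn\eta\|h\|^2\le C\|h\|\,d+Cn\eta\|h\|^2.$$

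A change of variables gives

$$\langle g-g_\eta,h\rangle=\langle g,h(1-q)\rangle+\langle g_\eta,h_\eta-h\rangle.$$

The claim follows from the Cauchy–Schwarz inequality and $\|g_\eta\|\le\sqrt2\,\|g\|$. □

At the smallest scale the target is nearly flat, and Fourier analysis suffices.

LEMMA A.6. $K_\pi(g,\sigma_0)\le C\big(\lambda^{-1}\mathcal E(g)+\xi\big)$.

PROOF. Let $F=g\sqrt\pi$ and $\Omega(v)=\int[F(x+v)-F(x)]^2dx$. By (5),

$$\int\big[\sqrt{\pi(x+v)}-\sqrt{\pi(x)}\big]^2dx\le\int|\pi(x+v)-\pi(x)|\,dx\le Cn|v|. \tag{11}$$

For $v\in S$, subtracting $P_Sg$ from $g$ shows that

$$\int[g(x+v)-g(x)]^2\min\{\pi(x),\pi(x+v)\}\,dx\le4\|g-P_Sg\|^2.$$

Together these give $\Omega(v)\le8\|g-P_Sg\|^2+Cn|v|$ for $v\in S$.

Let $V$ be a centered normal vector with covariance $s^2I$, where $s=\xi^3$. By concavity of $1-e^{-x}$ and $\int\Pi_S\,d\nu\succeq\lambda I$,

$$\int\big(1-e^{-s^2|\Pi_Sy|^2/2}\big)d\nu\ge\lambda\big(1-e^{-s^2|y|^2/2}\big)\qquad\text{for all }y\in\mathbb R^n.$$

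Plancherel's theorem therefore yields

$$\lambda\,\mathbb E\,\Omega(V)\le\int\mathbb E\,\Omega(\Pi_SV)\,d\nu\le8\,\mathcal E(g)+Cn^{3/2}s.$$

Let $u(x)=\mathbb E g(x+V)$, so that $|\nabla u|\le1/s$. By Jensen's inequality and (11),

$$\|g-u\|^2\le2\,\mathbb E\,\Omega(V)+Cn^{3/2}s.$$

Use this $u$ in the definition of $K_\pi$, and note that $n^{3/2}s/\lambda\le\xi$ and $\sigma_0^2/s^2\le\xi$. □

PROOF OF THEOREM 3. By translation and scaling, it suffices to treat $g$ with mean zero and $|g|\le1$. The spectral theorem and the choice of $\sigma_1$ give

$$K_\pi(g,\sigma_1)\ge\tfrac12\|g\|^2,\qquad\sigma\frac{d}{d\sigma}K_\pi(g,\sigma)=2\langle g,h\rangle,$$

with $h$ as in Lemma A.5. The Cauchy–Schwarz inequality for the positive operator $I-R_\sigma$ gives $\langle g_\eta,h\rangle\le K_\pi(g_\eta,\sigma)^{1/2}\|g\|$.

Integrate from $\sigma_0$ to $\sigma_1$, noting that $\log(\sigma_1/\sigma_0)\le C\Lambda$. By Lemmas A.4–A.6,

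$$\tfrac12\|g\|^2\le C\Big(\frac{\mathcal E(g)}{\lambda}+\xi\Big)+C\sqrt\theta\,\|g\|^2+C_\theta\Lambda\|g\|\Big[\Big(\frac{n\Lambda^6\mathcal E(g)}{\lambda}\Big)^{1/2}+\xi\Big].$$

Fix $\theta$ so small that $C\sqrt\theta\le1/4$. Since $\Lambda^2\xi^2\le C\xi$ and $\xi\le\delta$, we conclude that

$$\|g\|^2\le Cn\lambda^{-1}\Lambda^8\,\mathcal E(g)+C\delta.$$

Replacing $\delta$ by $\delta/C$ completes the proof. □

PROOF OF THEOREM 2. Take $\pi$ isotropic. By Lemma A.1(i) and $A_S\preceq I$, Theorem 3 applies with $B_S=ck^{-3}A_S^{1/2}$ and $\lambda=c/(k^3\tau)$. By (5), it also applies with $B_S=c\,\Pi_S/n$ and $\lambda=c/(n\tau_G)$. This proves (1).

Let $\Gamma'\ge1$ be the coefficient of $\mathcal E(g)$ in (1). Since $0\le P\le I$, we have $\|Pg\|^2\le\|g\|^2-\mathcal E(g)$. Also, $P$ does not increase the supremum norm. Iterating (1) therefore gives, for $g$ with mean zero,

$$\|P^tg\|^2\le\big(e^{-t/\Gamma'}+\delta\big)\|g\|_\infty^2. \tag{12}$$

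Let $0\le\mu\le M\pi$ have total mass $|\mu|\le1$. Taking $g=\mu/\pi-|\mu|$ and $\delta=\varepsilon^2/M^2$, we obtain

$$\int\big|\mu P^t-|\mu|\,\pi\big|\,dx\le2\varepsilon\qquad\text{for }t\ge C\,\Gamma\log^9(\Gamma M/\varepsilon). \tag{13}$$

The case $|\mu|=1$ is the required bound. □

PROOF OF THEOREM 4. Choose $a$ with $a'\Sigma a=1$ and $a'Aa=1/\tau$, and let

$$D_t=\max_{s\le t}|a\cdot(X_s-X_0)|.$$

We use a forward–backward martingale decomposition in the manner of Lyons and Zheng (1988). Condition on the subspaces $S_1,\dots,S_t$, and suppose first that $X_0\sim\pi$. Let $y_s$ be the mean of the conditional law of $\pi$ on $X_{s-1}+S_s=X_s+S_s$. Then

$$a\cdot(X_s-X_{s-1})=a\cdot(X_s-y_s)-a\cdot(X_{s-1}-y_s).$$

The first terms on the right are martingale differences in forward time, and the second terms are martingale differences in reversed time. By Jensen's inequality and Lemma A.1(ii), each has $L^p$ norm at most $Cp\,(a'A_{S_s}a)^{1/2}$.

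For $p\ge2$, martingale differences $d_s$ satisfy $\|\sum_sd_s\|_p^2\le(p-1)\sum_s\|d_s\|_p^2$ [Rio (2009)]. With Doob's inequality, this gives

$$\|D_t\|_p^2\le Cp^3\sum_{s\le t}a'A_{S_s}a.$$

If $X_0$ has density at most $M\pi$, the conditional mean of $D_t^2$ is at most $M^{2/p}$ times this bound. Taking $p=2+\log M$ and averaging over the subspaces,

$$\mathbb ED_t^2\le C\log^3(eM)\,t/\tau. \tag{14}$$

The density of $a\cdot X$ is at most 1, so a set of probability at least $1/2$ has width at least $1/2$ as measured by $a$. Thus $T\le t$ implies $D_t\ge1/(4\rho)$, and (2) follows from (14).

By (2), the event $\hat\tau<\tau$ has probability at most $\varepsilon/2$. Now fix a value $t\ge1$ of $T$ for which $\hat\tau\ge\tau$. The measure $\mu_t=\mathbb P(T=t,\ X_t\in\cdot\,)$ is at most $M\pi$. We have $\Gamma\le n\min(k^3,n)\hat\tau$ and, taking $C_1\ge1$, also $t\le\hat\tau$. Apply (13) with $\varepsilon/(4t^2)$ in place of $\varepsilon$. If $C_2$ is large enough, then

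$$\int\big|\mu_tP^N-|\mu_t|\,\pi\big|\,dx\le\frac{\varepsilon}{2t^2}.$$

By the Markov property, these values of $t$ together contribute at most $\varepsilon/2$ to the total variation distance. □

PROOF OF COROLLARY 1. With $a$ as above, consider the half-space on which $a\cdot x$ is at least its median. With probability $1/4$, the stationary chain starts below the lower quartile, and it then needs $D_t\ge1/4$ to reach the half-space by time $t$. By (14) with $M=1$, the hitting time exceeds $c\tau$ with probability at least $1/8$. So $t_H\ge c\tau$, and Theorem 1 gives the rest. □

PROOF OF THEOREM 5. The algorithm is affinely invariant, so take $\pi$ isotropic. Write $\pi_*=\sup\pi$. If $z$ is a mode, then $\sqrt{\pi(x)\pi_*}\le\pi((x+z)/2)$. Hence

$$\mathbb P\big(\pi(X)\le e^{-4n}\pi_*\big)\le e^{-2n}2^n<1/2. \tag{15}$$

*Validity.* By Step 2, the barycentric coordinates of every output point with respect to $\Delta$ lie in $[-2,2]$. For large $C_3$, the point $x_*$ is therefore interior to $\Delta'$. If the test in Step 3 is passed, log-concavity along rays from $x_*$ gives $\pi\le e^{-4n}\pi_*$ outside $\Delta'$. By (15), $\Delta'$ has probability at least $1/2$. It lies in a translate of $\rho H_T$, so Theorem 4 applies once $T$ is known to be finite.

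*Termination.* Suppose that $\pi(y)\ge e^{-8n}\pi_*$. By log-concavity, $(1-1/n)X+y/n$ has density at most $4e^8\pi$. Comparing second moments in the direction of $y$ gives $|y|\le2e^4n$.

Consider the functions $x_i$, $x_ix_j$ and $\mathbf 1\{\pi>e^{-4n}\pi_*\}$. Suppose that, over some stretch of the run, all of their averages are within $1/(4n)$ of their expectations. Then $\pi(x_*)>e^{-4n}\pi_*$ by (15), the empirical mean has norm at most 1, and the empirical covariance is at least $I/2$.

Each barycentric coordinate is an affine function bounded by 2 on the output. Its gradient therefore has norm at most $\sqrt8$, and it is bounded by $Cn$ on the ball of radius $2e^4n$. For large $C_3$ this ball is interior to $\Delta'$. On the faces we then have $\pi<e^{-8n}\pi_*<e^{-4n}\pi(x_*)$, so the test is passed.

It remains to find such a stretch. Let $\gamma=(\varepsilon/n)^C$ and $s=\lceil C\,\Gamma\log^9(\Gamma M/\gamma)\rceil$. By (13), from time $s$ onward the run can be coupled to a stationary one, with failure probability at most $\gamma$.

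Let $g$ be one of the functions above, centered. Its fourth moment is at most $C$, by log-concavity of the marginals. Truncating at $\gamma^{-1/2}$ and applying (12) gives $\|P^sg\|\le C\sqrt\gamma$. The stationary average of $g$ over $\lceil s/\gamma\rceil$ steps thus has variance at most $C\sqrt\gamma$. By Chebyshev's inequality and a union bound,

$$\mathbb P\big(T>s+\lceil s/\gamma\rceil\big)\le\gamma+Cn^4\sqrt\gamma\le\varepsilon.$$

Since $T$ does not depend on $\varepsilon$, it is almost surely finite. The bound on $T+N$ follows from (3) and $\Gamma\le n^2\tau$. □
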